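# PARTIAL DERIVATIVE ESTIMATION UNDER MULTICOLLINEARITY BY TWO-SCALE LOCAL REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Inputs to production often move together, which makes their separate effects hard to measure. Vinod and Ullah (1987) proved asymptotic normality of a kernel estimator of a partial derivative when the regressors have a fixed positive density. We let $m$ regressors, including the one of interest, lie within a distance of order $\delta$ of an unknown smooth function of the other $d$, where $\delta$ may tend to zero. We assume known Hölder smoothness $s>1$, a known division of the regressors, regularly spread values of the $d$ controls, bounded deviations with densities bounded above and (near zero) below, and independent errors. A two-scale estimator which does not use $\delta$ attains the minimax rate over this class whenever consistent estimation is possible, and its t ratio is asymptotically standard normal after undersmoothing. Uniform consistency is possible if and only if $\delta n^{\min(1/2,\,s/d)}\to\infty$. For randomly sampled controls the rate is also optimal when $s\ge d/2$. In an example from the class, kernel and local polynomial estimators with a common nonrandom window width and a nonnegative compactly supported kernel are inconsistent at values of $\delta$ for which the new estimator is consistent.

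## 1. INTRODUCTION AND THE MODEL

Marginal products, cost elasticities and measures of scale economies are built from partial derivatives of the function $R$ in

$$y_i=R(X_i)+\varepsilon_i,\qquad X_i\in\mathbb R^p,\quad i=1,\dots,n. \tag{1.1}$$

Vinod and Ullah (1987) estimated these derivatives by differentiating the Nadaraya–Watson regression. Their main result, Theorem 2, gives the bias, rate of convergence and normal limit of the estimator. One of their motives was the sensitivity of flexible parametric forms to multicollinearity. The theorem, however, concerns a fixed positive density. It does not describe a sample in which capital is almost a function of labor.

To describe such samples, write $X_i=(T_i,W_i)$ with $T_i\in\mathbb R^d$, $W_i\in\mathbb R^m$ and $p=d+m$, and let

$$W_i=g(T_i)+\delta U_i . \tag{1.2}$$

Here $g$ is unknown and the $U_i$ are of order one, so $\delta^{-2}$ plays the role of a variance inflation factor. The classical case is $\delta=1$. We estimate the partial derivative of $R$ with respect to the first component of $W$. Under the assumptions of Section 2, with $R$ and $g$ of smoothness $s>1$, the minimax rate is the smaller of one and

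$$r_n=\Big(\frac{\delta^m}{n}\Big)^{\frac{s-1}{2s+p}}+(n\delta^2)^{-\frac{s-1}{2s+d-2}}+\frac{n^{-s/d}}{\delta}. \tag{1.3}$$

We obtain the conclusions of Vinod and Ullah's theorem, for a new estimator, over the whole range in which $r_n\to0$.

We now review earlier work. For a fixed positive density, Stone (1980) found the optimal rate, which is (1.3) at $\delta=1$. Local polynomials attain it and are asymptotically normal (Masry, 1996). Calonico, Cattaneo and Farrell (2018) and Armstrong and Kolesár (2020) refined the associated confidence intervals. Gaïffas (2005) treated a density which vanishes or explodes at a point, and Schafgans and Zinde-Walsh (2026) proved normality of the Nadaraya–Watson estimator of $R$ for singular distributions.

The closest work on collinearity is that of Aswani, Bickel and Tomlin (2011) and Cheng and Wu (2013). They place the regressors on a manifold and estimate derivatives along it. Our derivative points across the manifold, and is not identified at $\delta=0$. For any fixed design, Donoho (1994) and Armstrong and Kolesár (2018) describe optimal linear procedures through a modulus of continuity. That theory leaves the modulus to be evaluated, and a normal approximation for non-normal errors requires a condition on the weights. To our knowledge neither (1.3) nor a normal limit over its range has been obtained before.

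Several of our tools are borrowed. Removing a nonparametric component before estimating a slope is due to Robinson (1988). Donald and Newey (1994) gave the series version, and Cattaneo, Jansson and Newey (2018) allowed the number of terms to be proportional to the sample size. Gao and Han (2020) and Kennedy et al. (2024) treat a treatment effect and its nuisance function at different scales. The last two terms of (1.3) have analogues in that literature; see also Kim (2026) on weak overlap. Ridge terms in local polynomial fitting appear in Seifert and Gasser (1996).

## 2. NONPARAMETRIC REGRESSION WITH NEARLY DEPENDENT REGRESSORS

Fix $s>1$ and let $k=\lceil s\rceil-1$. Let $\|f\|_s$ be the largest of the sup norms of the derivatives of $f$ of order at most $k$ and the $(s-k)$-Hölder constants of those of order $k$. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm. The point of interest is the origin, and the target is

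$$pd=\partial R(0)/\partial w_1 .$$

For a fixed constant $B\ge2$ we assume the following.

**A1.** The $T_i$ are nonrandom. Every axis-parallel cube in $[-1,1]^d$ of side $a\ge n^{-1/(d+1)}$ contains between $na^d/B$ and $Bna^d$ of them.

**A2.** Equation (1.2) holds with $0<\delta\le1$, $g(0)=0$ and $\|g\|_s\le B$. The $U_i$ are independent and take values in $[-B,B]^m$. Their densities are at most $B$ everywhere and at least $1/B$ on $[-1/B,1/B]^m$.

**A3.** $\|R\|_s\le B$. Given $X=(X_1,\dots,X_n)$, the $\varepsilon_i$ are independent, with means zero, variances $\sigma_i^2\ge1/B$ and third absolute moments at most $B$.

Everything except $s,d,m,B$ may change with $n$. The law of $U_i$ may depend arbitrarily on $i$, and its mean need not be zero.

Random controls are handled by conditioning on them. Suppose they are i.i.d. with a density bounded above and away from zero on $[-1,1]^d$. Chernoff's inequality, applied to a grid of mesh $n^{-1/(d+1)}/4$, shows that A1 holds for large $B$ with probability tending to one. A rescaled time trend also satisfies A1. The classical i.i.d. model, restricted to a small box about the point and rescaled, is the case $g=0$, $\delta=1$.

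### 2.1 Description of the Two-Scale Estimator

The estimator uses a small constant $\nu>0$ and a number $\eta=\eta_n\in(0,1]$ which controls undersmoothing.

Suppose a set $I$ of $N$ observations has its $T_i$ in a given cube. Cut the cube into $J^d$ congruent cells, with $J=\max(1,\lfloor(\nu N)^{1/d}\rfloor)$. Call a function of $t$ a *cell polynomial* if it is a polynomial of degree at most $k$ on each cell. The *residual matrix* $M$ is the orthogonal projection in $\mathbb R^I$ which removes the values at the $T_i$ of all cell polynomials. It is block diagonal over cells. When $\nu N\ge1$,

$$\textstyle\sum_{i\in I}(1-M_{ii})\le D\nu N,\qquad D=\binom{d+k}{k}. \tag{2.1}$$

**The window width.** Let $M_0$ be the residual matrix of the $N_0$ observations with $T_i\in[-1,1]^d$. Let $\hat\delta^2=|M_0(W_{i1})_i|^2/N_0$. Define

$$h_0=n^{-\frac1{2s+d}},\qquad h_1(\delta)=\max\Big\{\Big(\frac{\delta^m}{n}\Big)^{\frac1{2s+p}},\ (n\delta^2)^{-\frac1{2s+d-2}}\Big\},\qquad h_2=n^{\frac{2s-d}{d^2}},$$

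$$h_*(\delta)=\begin{cases}h_1(\delta),&\delta\ge h_0,\\ \min\{h_1(\delta),h_2\},&\delta<h_0.\end{cases} \tag{2.2}$$

The first entry of $h_1$ is the larger when $\delta\ge h_0$, and then $h_1\le\delta$. Both $h_1$ and $h_2$ are at least $h_0$, and $h_1(h_0)=h_0$. We take $h$ to be the largest integer power of 2 not exceeding $\min\{1,\eta h_*(\hat\delta)\}$.

**The regression.** Let $I=\{i:|X_i|_\infty\le h\}$ and $N=|I|$. Let $M$ be the residual matrix of $I$ for the cube $[-h,h]^d$. Let $Z$ have one row for each $i\in I$, listing the monomials $T_i^\beta W_i^\alpha$ with $|\alpha|\ge1$ and $|\alpha|+|\beta|\le k$. Let $e$ be the coordinate vector which selects the monomial $w_1$. Put

$$G=Z'MZ,\qquad \theta^*=(G+\eta\,\mathrm{Id})^{-1}e,\qquad \omega=MZ\theta^* .$$

The two-scale partial derivative estimator and its standard error are

$$tpd=\sum_{i\in I}\omega_iy_i,\qquad se^2=\sum_{i\in I}\omega_i^2(y_i-\bar y)^2, \tag{2.3}$$

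where $\bar y$ is the mean over $I$. Thus $tpd$ is the coefficient of $w_1$ in a local ridge regression. The terms involving $w$ are fitted on the whole window, and the terms involving $t$ alone are fitted separately on each cell.

## 3. PROPERTIES OF THE TWO-SCALE PARTIAL DERIVATIVE ESTIMATOR

For comparison we first record the known result for the kernel estimator

$$apd(x)=\frac{\partial}{\partial x_j}\,\frac{\sum_i y_iK((X_i-x)/h)}{\sum_iK((X_i-x)/h)} .$$

It is not used in our proofs.

**THEOREM 1** (Vinod and Ullah, 1987; Pagan and Ullah, 1999, Chapter 4). *Let the observations be i.i.d. with a fixed law. Near $x$, suppose that the density $f$ is positive, $f$ and $R$ have $r\ge2$ continuous derivatives, the error variance $\sigma^2(\cdot)$ is positive and continuous, and the conditional third absolute moment is bounded. Let $K$ be a continuously differentiable, compactly supported kernel of order $r$. If $h\to0$ and $nh^{p+2}\to\infty$, then*

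$$apd(x)-\partial_jR(x)=O_p\big((nh^{p+2})^{-1/2}+h^{r-1}\big).$$

*If also $nh^{p+2r}\to0$, then $(nh^{p+2})^{1/2}(apd(x)-\partial_jR(x))$ is asymptotically normal with mean zero and variance $\sigma^2(x)f(x)^{-1}\int(\partial_jK)^2$.*

The variance constant printed in the 1987 report is that of a finite difference. The one above belongs to the analytic derivative.

We turn to the new estimator. Write

$$\mathrm{Bias}=E(tpd\mid X)-pd,\qquad sd^2=\mathrm{Var}(tpd\mid X).$$

Positive constants $c,C$ depend only on $s,d,m,B,\nu$, and $a\asymp b$ means $cb\le a\le Cb$.

**THEOREM 2.** *There is $\nu_0>0$, depending only on $s,d,m,B$, for which the following holds. Fix $\nu\le\nu_0$. Let $\delta_n$ and $\eta_n\in[1/\log n,1]$ satisfy $\eta_n^{-(p+2)/2}r_n\to0$. Along every sequence of models satisfying A1–A3, with probability tending to one,*

$$c\,r_n\le sd\le C\eta_n^{-(p+2)/2}r_n,\qquad |\mathrm{Bias}|\le C\eta_n^{1/2}\,sd . \tag{3.1}$$

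*Moreover $se/sd\to1$ in probability, and*

$$\frac{tpd-E(tpd\mid X)}{se}\to N(0,1). \tag{3.2}$$

*In particular, if $\eta_n=1$ then*

$$tpd-pd=O_p(r_n), \tag{3.3}$$

*and if $\eta_n\to0$ then*

$$\frac{tpd-pd}{se}\to N(0,1). \tag{3.4}$$

Since the sequence of models is arbitrary, these statements are uniform over the class.

**PROOF.** We use two elementary facts.

First, a function with $\|f\|_s\le C$ is within $C\ell^s$ of a polynomial of degree $k$ on any cube of side $\ell$. Because $s>1$, local bounds on $\|\cdot\|_s$ are preserved, up to constants, by products and by composition with $t\mapsto(t,g(t))$.

Second, let $a\in\mathbb R^N$ have independent coordinates bounded by $C$, and let $M$ be a nonrandom orthogonal projection. Then

$$E|Ma|^2\ge\sum_iM_{ii}\mathrm{Var}(a_i),\qquad \mathrm{Var}(|Ma|^2)\le CN. \tag{3.5}$$

To see this, write $a=\mu+\xi$ with $\mu=Ea$, so that $|Ma|^2=|M\mu|^2+2\mu'M\xi+\xi'M\xi$. The last term has the stated mean. The last two terms have variances at most $C|M\mu|^2$ and $C\,\mathrm{tr}M^2$, each of which is at most $CN$.

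*Step 1. Reduction to a nonrandom window.* By A1, $N_0\asymp n$. By A2, $\mathrm{Var}(U_{i1})\ge c$. If $\nu_0\le1/(2D)$, then (2.1) and (3.5) give $|M_0(U_{i1})_i|^2\asymp n$ with probability tending to one. Cellwise approximation of $g$ gives

$$|M_0(g_1(T_i))_i|\le Cn^{1/2}n^{-s/d}=o(n^{1/2}\delta),$$

because $r_n\to0$. Hence $\hat\delta\asymp\delta$ with probability tending to one.

The function $h_*(\cdot)$ is continuous and piecewise a power, with bounded exponents. So $h_*(\hat\delta)\asymp h_*$, where $h_*=h_*(\delta)$. Also $h_*\to0$, since $h_1^{s-1}\le r_n$. With probability tending to one, $h$ therefore belongs to a nonrandom set of boundedly many values, all satisfying $h\asymp\eta h_*$. It suffices to prove the statements about $X$ in Steps 2–5 for each such nonrandom value. Step 6 is conditional on $X$, so it applies to the selected value.

*Step 2. Orders of magnitude.* Put

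$$\kappa=\min(\delta,h),\qquad \bar N=nh^d(\kappa/\delta)^m,\qquad S=(\bar N\kappa^2)^{-1/2},\qquad \ell=h\bar N^{-1/d},$$

$$\tau=\bar N^{1/2}(\kappa h^{s-1}+\ell^s).$$

We claim that

$$\bar N\to\infty,\qquad c\,r_n\le S\le C\eta^{-(p+2)/2}r_n,\qquad \tau^2\le C\eta . \tag{3.6}$$

Consider the function

$$F(h)=\bar N\kappa^2h^{2s-2}=\min\{n\delta^2h^{2s+d-2},\ n\delta^{-m}h^{2s+p}\}, \tag{3.7}$$

which equals one at $h_1$. Evaluate $\bar N$ and $S$ at $h=h_*$.

- If $\delta\ge h_0$, then $\bar N=h_1^{-2s}\ge n^{2s/(2s+p)}$ and $S=h_1^{s-1}$. Here $n^{-s/d}/\delta\le h_0^{s-1}\le S$.
- If $\delta<h_0$, then $\bar N\ge nh_0^d\ge n^{2s/(2s+p)}$ and $S=\max\{h_1^{s-1},n^{-s/d}/\delta\}$.

In both cases $S\asymp r_n$ at $h_*$. As functions of $h$, $\bar N$ has local exponent $d$ or $p$, and $S^{-2}$ has local exponent $d$ or $p+2$. Since $\eta\ge1/\log n$, the first two claims follow.

Next, $F(h_*)\le1$ gives $F(h)\le C\eta^d$. It remains to bound $\bar N\ell^{2s}$. If $h\le\delta$, then $\ell\le h=\kappa$, so $\bar N\ell^{2s}\le F(h)$. If $h>\delta$, then $\bar N\ell^{2s}=(h/h_2)^d$, and it suffices to show $h_*\le Ch_2$. This is immediate when $\delta<h_0$. When $\delta\ge h_0$, the inequality $\delta<h\le Ch_1$ forces $\delta\le Ch_0$, and so $h_*\le\delta\le Ch_2$. This proves (3.6).

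*Step 3. Variation left after removing the cell polynomials.* Let $V_i=(W_i-g(T_i))/\kappa$. Since $|g(t)|\le C|t|$, we have $|V_i|\le C$ for $i\in I$. The upper bound on the densities gives $P(i\in I)\le C(\kappa/\delta)^m$.

Choose $c_0\le1/B$ so small that $|t|_\infty\le c_0h$ implies $|g(t)|_\infty\le h/2$. Call $i$ *inner* if $|T_i|_\infty\le c_0h$. For inner $i$, the event $|V_i|_\infty\le c_0$ implies $i\in I$, and the density of $V_i$ on that cube is at least $(\kappa/\delta)^m/B$. So for inner $i$:

- $P(i\in I)\ge c(\kappa/\delta)^m$;
- given $i\in I$, the density of $V_i$ is at least $c$ on $[-c_0,c_0]^m$.

Fix $\zeta>0$. Since $h\ge ch_0/\log n$, A1 applies to cubes of side $\zeta h$ for large $n$. By Chebyshev's inequality, with probability tending to one, any given such cube in $[-h,h]^d$ contains the $T_i$ of at most $C\zeta^d\bar N$ members of $I$. It contains at least $c\zeta^d\bar N$ if it lies in the inner cube.

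Consequently $N\asymp\bar N$, and the cells have side of order $\ell=o(h)$. Each cell meets at most $2^d$ cubes of a grid of mesh $\zeta h$, and $\zeta$ is arbitrary. So the largest cell count $N_{\max}$ satisfies

$$N_{\max}/N\to0\quad\text{in probability}. \tag{3.8}$$

Now consider polynomials

$$A(t,v)=\sum_{1\le|\alpha|\le k}A_\alpha(t/h)\,v^\alpha,\qquad \deg A_\alpha\le k .$$

Let $\|A\|$ be the Euclidean norm of all coefficients of the $A_\alpha$, and let $\mathbf a=(A(T_i,V_i))_{i\in I}$. We claim that, with probability tending to one,

$$|M\mathbf a|^2\ge cN\|A\|^2\quad\text{for all }A. \tag{3.9}$$

Condition on $I$. Then $M$ is fixed and the $V_i$, $i\in I$, are independent. Take $\|A\|=1$, so that $|\mathbf a_i|\le C$. For inner $i\in I$,

$$\mathrm{Var}(\mathbf a_i)\ge c\min_b\int_{[-c_0,c_0]^m}(A(T_i,v)-b)^2dv\ge c\sum_\alpha A_\alpha(T_i/h)^2,$$

because the monomials $v^\alpha$ and the constant are linearly independent.

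By equivalence of norms on polynomials, $\sum_\alpha A_\alpha^2$ is at least $c$ somewhere in $[-c_0,c_0]^d$, and its Lipschitz constant there is at most $C$. It is therefore at least $c/2$ on some cube of a fixed finite grid which does not depend on $A$. The counts above give $\sum_{i\in I}\mathrm{Var}(\mathbf a_i)\ge cN$. By (2.1) and (3.5),

$$E(|M\mathbf a|^2\mid I)\ge cN-CD\nu N .$$

The constants in this display do not depend on $\nu$. We choose $\nu_0$ to make the right side at least $cN/2$.

Finally, $|M\mathbf a|^2$ is a quadratic form in the boundedly many coefficients of $A$. By (3.5) and polarization, each entry of its matrix differs from its conditional mean by $O_p(N^{1/2})$. This proves (3.9).

*Step 4. The weights.* For a vector $\theta$, let $Q_\theta$ be the polynomial with $Q_\theta(X_i)=(Z\theta)_i$, formed from the monomials in $Z$. Expanding in $w$ gives

$$Q_\theta(t,g(t)+\kappa v)=Q_\theta(t,g(t))+\sum_{1\le|\alpha|\le k}\kappa^{|\alpha|}q_\alpha(t)v^\alpha,\qquad q_\alpha(t)=\frac{\partial_w^\alpha Q_\theta(t,g(t))}{\alpha!}.$$

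On $[-1,1]^d$, the functions $Q_\theta(t,g(t))$ and $q_\alpha(t)$ have $\|\cdot\|_s$ norms at most $C|\theta|$. Approximate the first by a cell polynomial $\pi_\theta$. Replace each $q_\alpha$ by its Taylor polynomial of degree $k$ at zero, and call the resulting sum $A_\theta(t,v)$. Then for $i\in I$,

$$|(Z\theta)_i-\pi_\theta(T_i)-A_\theta(T_i,V_i)|\le C|\theta|(\kappa h^s+\ell^s)\le C|\theta|\tau N^{-1/2}. \tag{3.10}$$

Since $g(0)=0$, one coefficient of $A_\theta$ is $\kappa\,\partial_{w_1}Q_\theta(0)=\kappa\,e'\theta$. Combining (3.9), (3.10) and $\tau^2\le C\eta$, we obtain for every $\theta$

$$\kappa N^{1/2}|e'\theta|\le N^{1/2}\|A_\theta\|\le C(|MZ\theta|+\tau|\theta|)\le C\{\theta'(G+\eta\,\mathrm{Id})\theta\}^{1/2}. \tag{3.11}$$

Put $u=e'\theta^*$. By the definition of $\theta^*$,

$$u=\theta^{*\prime}(G+\eta\,\mathrm{Id})\theta^*=|\omega|^2+\eta|\theta^*|^2 .$$

At $\theta=\theta^*$, (3.11) gives $u\le CSu^{1/2}$, so $u\le CS^2$. Therefore

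$$|\omega|\le CS,\qquad |\theta^*|\le CS\eta^{-1/2},\qquad \|A_{\theta^*}\|\le CSN^{-1/2}. \tag{3.12}$$

For a lower bound on $|\omega|$, note that $S\to0$ and so

$$\omega'MZe=\theta^{*\prime}Ge=1-\eta u\to1 .$$

The entries of $Ze$ are $g_1(T_i)+\kappa V_{i1}$. Hence $|MZe|\le CN^{1/2}(\ell^s+\kappa)\le C/S$. The Cauchy–Schwarz inequality gives $|\omega|\ge cS$. By A3, $sd\asymp|\omega|\asymp S$, and (3.6) yields the first part of (3.1).

On each cell, $\omega$ is an orthogonal projection of the vector with entries $(Z\theta^*)_i-\pi_{\theta^*}(T_i)$. By (3.10) and (3.12) these entries are at most $CSN^{-1/2}$ in absolute value. With (3.8) this gives

$$\max_i|\omega_i|/|\omega|\le C(N_{\max}/N)^{1/2}\to0\quad\text{in probability}. \tag{3.13}$$

*Step 5. The bias.* Write $R=P+\rho$, where $P$ is the Taylor polynomial of degree $k$ at the origin. Then $P(X_i)$ is a polynomial in $T_i$ plus $(Z\theta_R)_i$, where $|\theta_R|\le C$ and $e'\theta_R=pd$. Since $G\theta^*=e-\eta\theta^*$,

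$$\mathrm{Bias}=-\eta\,\theta^{*\prime}\theta_R+\sum_{i\in I}\omega_i\rho(X_i). \tag{3.14}$$

The first term is at most $CS\eta^{1/2}$ in absolute value, by (3.12).

The segment from $(T_i,g(T_i))$ to $X_i$ has length at most $C\kappa$. It lies within $Ch$ of the origin, where $|\nabla\rho|\le Ch^{s-1}$. Thus

$$|\rho(X_i)-\rho(T_i,g(T_i))|\le C\kappa h^{s-1}. \tag{3.15}$$

The function $\rho(t,g(t))$ is within $C\ell^s$ of a cell polynomial, to which $\omega$ is orthogonal. So the second term of (3.14) is at most $C|\omega|\tau\le CS\eta^{1/2}$. This completes the proof of (3.1).

*Step 6. Normality and the standard error.* Given $X$, the Berry–Esseen inequality bounds the Kolmogorov distance between $\sum\omega_i\varepsilon_i/sd$ and $N(0,1)$ by

$$C\sum_i|\omega_i|^3/|\omega|^3\le C\max_i|\omega_i|/|\omega| .$$

This tends to zero by (3.13). The von Bahr–Esseen inequality with exponent $3/2$ gives

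$$E\Big(\Big|\sum_i\omega_i^2(\varepsilon_i^2-\sigma_i^2)\Big|^{3/2}\,\Big|\,X\Big)\le C\sum_i|\omega_i|^3,$$

so $\sum\omega_i^2\varepsilon_i^2/sd^2\to1$ in probability. Also

$$\max_{i\in I}|y_i-\bar y-\varepsilon_i|\le Ch+|\bar\varepsilon|=o_p(1),$$

where $\bar\varepsilon$ is the mean error over $I$. The triangle inequality in the norm with weights $\omega_i^2$ now gives $se/sd\to1$. This proves (3.2). Statements (3.3) and (3.4) follow from (3.1) and (3.2). ∎

The next theorem shows that no estimator improves on (3.3). Write $r_n^0=h_1(\delta)^{s-1}$, which is the larger of the first two terms of (1.3).

**THEOREM 3.** *There is $c>0$ such that the following hold for all large $n$ and all $\delta\in(0,1]$.*

*(a) Fix any $T_i$, $g$ and laws of the $U_i$ satisfying A1 and A2, and let the errors be standard normal. Every estimator $\hat p$, even one which knows these objects, satisfies*

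$$\sup_{\|R\|_s\le B}P\big(|\hat p-pd|\ge c\min(1,r_n^0)\big)\ge1/4 .$$

*(b) If $B$ exceeds a constant depending on $d$ and $m$, every estimator satisfies*

$$\sup P\big(|\hat p-pd|\ge c\min(1,r_n)\big)\ge1/4,$$

*where the supremum is over all models satisfying A1–A3 with the given $\delta$.*

**PROOF.** (a) We use Le Cam's two-point method. Take a smooth $\psi$ supported in $(-1,1)^p$, with $\psi(t,0)=0$ and $\partial_{w_1}\psi(0)=1$. Let $b=\min(1,h_1)$. Compare $R_0=0$ with

$$R_1(t,w)=c_1b^s\,\psi\big(t/b,\ (w-g(t))/b\big).$$

For small $c_1$ we have $\|R_1\|_s\le B$. The two targets differ by $c_1b^{s-1}$.

We have $|R_1(X_i)|\le Cc_1b^{s-1}\min(\delta,b)$. Moreover $R_1(X_i)=0$ unless $|T_i|_\infty\le b$ and $|U_i|_\infty\le b/\delta$. By A1, A2 and (3.7), the Kullback–Leibler divergence is

$$\tfrac12\sum_iER_1(X_i)^2\le Cc_1^2F(b)\le Cc_1^2 .$$

For small $c_1$, Pinsker's inequality makes the total variation distance at most $1/2$. Under one of the two models, the error is then at least $c_1b^{s-1}/2$ with probability at least $1/4$.

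(b) It remains to obtain the term $n^{-s/d}/\delta$. We use a mixture over signs, in the manner of Wang et al. (2008) and Robins et al. (2009).

Place $\lfloor n^{1/d}\rfloor^d$ of the $T_i$ on a regular grid in $[-1,1]^d$. Place the others outside this cube, so that all are at least $cn^{-1/d}$ apart. Then A1 holds. Take any admissible $g$, and let $b=c_1\min(n^{-s/d},\delta)$.

For signs $\xi_1,\dots,\xi_n$ define a model $P_\xi$ as follows.

- The density of $U_i$ is $2^{-m}(1+\xi_iu_1/2)$ on $[-1,1]^m$.
- The errors are standard normal.
- The regression function depends on $t$ alone. It is a sum of disjoint smooth bumps of width of order $n^{-1/d}$, with value $\xi_ib$ at $T_i$.

For small $c_1$ this model satisfies A1–A3, and its target is zero.

Let $\bar P$ be the average of the $P_\xi$ over independent fair signs. Under $\bar P$ the pairs $(U_i,y_i)$ are independent and $U_i$ is uniform. Given $U_i$, the variable $y_i$ is a mixture of $N(b,1)$ and $N(-b,1)$, with mean $bU_{i1}/2$.

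So $\bar P$ is itself a model in the class. Its regression function is

$$R(t,w)=\frac b{2\delta}\,(w_1-g_1(t))\,\chi(w-g(t)),$$

where $\chi$ is a smooth compactly supported function equal to one on $[-1,1]^m$. Its errors are centered normal mixtures which satisfy A3, and its target is $b/(2\delta)$.

One of the events $\{|\hat p|\ge b/(4\delta)\}$ and $\{|\hat p-b/(2\delta)|\ge b/(4\delta)\}$ has $\bar P$-probability at least $1/2$. If it is the first, some $P_\xi$ gives it at least that probability. In either case some model in the class has error at least $b/(4\delta)$ with probability at least $1/2$. Together with (a), this proves (b). ∎

The last term of (1.3) arises because the law of $U_i$ may vary irregularly with $T_i$. It disappears if that law is constant and $g$ is smooth enough. This covers a linear relation among the regressors with a disturbance independent of the controls.

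**THEOREM 4.** *In addition to A1–A3, suppose that the $U_i$ are identically distributed and that $\|g\|_\gamma\le B$ for a known $\gamma\ge\max(s,d-s)$. Let $\delta\le h_0/(\log n)^2$. Modify the estimator by using cell polynomials of degree $\lceil\gamma\rceil-1$, taking $h_*=h_1$, and taking $I=\{i:|T_i|_\infty\le h\}$. Then Theorem 2 holds with $r_n^0$ in place of $r_n$, and with constants which also depend on $\gamma$.*

**PROOF.** Since $\gamma\ge d/2$ and $n\delta^2\to\infty$, we have $n^{-\gamma/d}=o(\delta)$. So Step 1 is unchanged, with $\gamma$ in place of $s$ in the approximation of $g$.

For large $n$ we have $h\ge\delta$. Thus $\kappa=\delta$, $V_i=U_i$ and $\ell=n^{-1/d}$, the set $I$ is nonrandom for fixed $h$, and $|X_i|\le Ch$ on $I$. Redefine $\tau=\bar N^{1/2}(\delta h^{s-1}+\ell^\gamma)$. As $\bar N\ell^{2\gamma}\le h^d\le C\eta^d$, (3.6) holds with $r_n^0$. The functions $Q_\theta(t,g(t))$ and $g_1$ are now approximated on cells with error of order $\ell^\gamma$. So Steps 3, 4 and 6 apply as before, with $D$ adjusted to the new degree.

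In Step 5, the first term of (3.14) and the contribution of (3.15) are bounded as before. What remains is

$$\omega'z=(Z\theta^*)'Mz,\qquad z=(\rho(T_i,g(T_i)))_{i\in I}.$$

The vector $Mz$ is nonrandom, and $|Mz|\le CN^{1/2}\ell^s$. Split $Z$ into $EZ$ and $Z-EZ$.

Because the $U_i$ have a common law, the entries of $(EZ)\theta$ are values of a single polynomial in $(T_i,g(T_i))$, with coefficients at most $C|\theta|$. Hence $|M(EZ)\theta|\le C|\theta|N^{1/2}\ell^\gamma$. Using $s+\gamma\ge d$ and (3.12),

$$|((EZ)\theta^*)'Mz|\le C|\theta^*|N\ell^{s+\gamma}\le C|\theta^*|h^d\le CS\eta^{1/2}.$$

The $i$th entry of $(Z-EZ)\theta$ is the sum of $A_\theta(T_i,U_i)-EA_\theta(T_i,U_i)$ and a centered remainder. The remainder is linear in $\theta$, depends only on $U_i$, and is at most $C|\theta|\delta h^s$. Apply Chebyshev's inequality to each coefficient of the two resulting linear forms. Uniformly in $\theta$,

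$$|((Z-EZ)\theta)'Mz|\le O_p(|Mz|)\,(\|A_\theta\|+|\theta|\delta h^s).$$

At $\theta^*$ this is $O_p(S\ell^s)=o_p(S\eta^{1/2})$, by (3.12). This proves the bias bound in (3.1). ∎

We add some comments on these results.

**REMARK 1.** For $\delta=1$ and $s=r\ge2$, (3.3) is the rate of Theorem 1 at its best window width. No smoothness of the density is needed. As $\delta$ falls to $h_0$ the rate improves, since the data concentrate near the point. Below $h_0$ it deteriorates. By Theorems 2 and 3, for large $B$, uniformly consistent estimation is possible if and only if

$$\delta\,n^{\min(1/2,\ s/d)}\to\infty .$$

**REMARK 2.** If $s\ge d/2$ and $n\delta^2\ge1$, then $r_n\asymp r_n^0$. Theorem 3(a) then shows that $tpd$ is rate optimal for each design separately, including i.i.d. controls. The condition for consistency becomes $n\delta^2\to\infty$, as for a slope in a correctly specified linear regression. Since $s>1$, this always applies when $d\le2$.

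Under the assumptions on $U_i$ and $g$ in Theorem 4, the optimal rate is $r_n^0$ for every $s>1$ and every $d$. The range $\delta>h_0/(\log n)^2$, which that theorem omits, is covered by Theorem 2, because there $r_n\asymp r_n^0$.

**REMARK 3.** By (3.4), when $\eta_n\to0$ under the conditions of Theorem 2, the interval

$$tpd\pm z_{\alpha/2}\,se$$

has limiting coverage $1-\alpha$ uniformly over the class. Here $z_{\alpha/2}$ is the usual normal critical value. The interval uses no knowledge of $\delta$, $g$ or the error variances. With $\eta_n=1$, adding the constant $C$ of (3.1) to the critical value gives limiting coverage at least $1-\alpha$, and length of order $r_n$.

## 4. EXAMPLES

We now show that the usual estimators fall short of Theorem 2. Let $m=1$, and let the $T_i$ be i.i.d. uniform on $[-1,1]^d$. Set

$$W_i=T_{i1}+\delta U_i,\qquad U_i=z(T_i)+U_i^0,\qquad z(t)=\tfrac12\sin(2\pi\log_2|t|). \tag{4.1}$$

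The $U_i^0$ are uniform on $[-1,1]$, the errors are standard normal, and all these variables are independent. After $g(t)=t_1$ is cut off outside the cube, A1 and A2 hold for large $B$, conditionally on the controls, with probability tending to one.

Let $K\ge0$ be continuously differentiable and supported in $[-1,1]^p$, with $K(0)>0$. Let $h=h_n\in(0,1]$ be any nonrandom window width, common to all regressors. An undefined estimate counts as an infinite error.

**THEOREM 5.** *Under (4.1), suppose $\delta=o(h_0)$.*

*(a) If $R$ is a fixed nonzero multiple of $w-t_1$ near the support of the data, then $apd(0)$ is consistent for $pd$ only if $n\delta^{d+2}\to\infty$.*

*(b) Let $lp$ be the local polynomial estimator of $pd$ of any fixed degree $q\ge1$. There is $c>0$ such that, for large $n$,*

$$\sup_{\|R\|_s\le B}P\big(|lp-pd|\ge c\,n^{-s/(2s+d)}/\delta\big)\ge1/3 .$$

**PROOF.** Both estimators have the form $\sum\lambda_iy_i$, with weights depending on $X$ only. The weights vanish except at the $N_h$ observations with $|T_i|_\infty\le h$. Given $X$, the estimator is normal with variance $|\lambda|^2$. By the Cauchy–Schwarz inequality,

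$$\Big|\sum_i\lambda_i\delta U_i\Big|\le C\delta N_h^{1/2}|\lambda| . \tag{4.2}$$

(a) Consistency requires $|\lambda|\to0$ and $\sum\lambda_i\delta U_i\to1$ in probability. By (4.2) and Markov's inequality, $nh^d\delta^2\to\infty$.

Suppose that $\delta/h\to0$ along a subsequence. Then $\sum K(X_i/h)\ge cN_h$ with probability tending to one. The quotient rule gives $\sum|\lambda_i|\le C/h$, so $\sum\lambda_i\delta U_i\to0$. This is a contradiction. Hence $h=O(\delta)$, and $n\delta^{d+2}\to\infty$.

(b) It suffices to show that every subsequence has a further subsequence along which the claim holds for some $c>0$.

Suppose first that $h\le h_0$. A local polynomial reproduces $w-t_1$, so $\sum\lambda_i\delta U_i=1$. Also $N_h\le Cnh_0^d=Ch_0^{-2s}$ with probability tending to one. By (4.2), $|\lambda|\ge ch_0^s/\delta$. The claim follows with $R=0$.

Suppose instead that $h>h_0$, so that $\delta/h\to0$ and $nh^d\to\infty$. Write $h=2^{-j}a_n$ with $j$ an integer and $a_n\in(1/2,1]$. Pass to a subsequence along which $a_n\to a$.

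Use the variables $v=t/h$ and $u=(w-t_1)/\delta$. This linear change preserves the polynomials of degree $q$, and $lp$ is $\delta^{-1}$ times the fitted coefficient of $u$. Since $z(hv)=z(a_nv)$, Chebyshev's inequality shows that the weighted sample moments, divided by $nh^d$, converge. Up to a constant factor, their limits are the moments of the measure in which $v$ has density $K(v,v_1)$ and $u=z(av)+U^0$. Its polynomial moment matrix is nonsingular.

Take $R=c_1h^s\varphi(t/h)$, with $\varphi$ smooth and compactly supported. Then $pd=0$, and $\|R\|_s\le B$ for small $c_1$. We obtain

$$E(lp\mid X)=\frac{c_1h^s}{\delta}\,(\beta+o_p(1)),\qquad \beta=\int\varphi(v)K(v,v_1)\,\bar Q(v,z(av))\,dv .$$

Here $\bar Q(v,\zeta)=EQ(v,\zeta+U^0)$, and $Q\ne0$ is the polynomial which represents the coefficient of $u$ under the limiting measure. Averaging over $U^0$ preserves the terms of highest degree in $u$, so $\bar Q\ne0$.

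Suppose that $\bar Q(v,z(av))=0$ for all small $v\ne0$. The function $z$ is unchanged by halving its argument. So the polynomial $r\mapsto\bar Q(rv,z(av))$ vanishes at $r=1,\frac12,\frac14,\dots$, and hence identically. Along each ray, $z$ takes every value in $[-\frac12,\frac12]$ arbitrarily near the origin. This forces $\bar Q=0$, a contradiction.

We can therefore choose $\varphi$ with $\beta\ne0$. By symmetry of the normal errors, $|lp|\ge ch^s/\delta\ge ch_0^s/\delta$ with probability at least $1/2-o(1)$. ∎

### 4.1 A Production Function with Two Inputs

Let $T$ be log labor and $W$ log capital, so that $d=m=1$. With $y$ equal to log output, $pd$ is the capital elasticity. Take $s=2$. Under (4.1), the kernel estimator needs $\delta\gg n^{-1/3}$ and a local polynomial needs $\delta\gg n^{-2/5}$. The two-scale estimator needs only $\delta\gg n^{-1/2}$. Table 1 lists some consequences of Theorems 2 and 5.

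**Table 1. Orders of the worst-case error under (4.1), with $d=m=1$ and $s=2$**

| $\delta$ | Kernel estimator | Local polynomial | Two-scale estimator |
|---|---|---|---|
| $n^{-7/20}$ | inconsistent | at least $n^{-1/20}$ | $n^{-1/10}$ |
| $n^{-2/5}$ | inconsistent | inconsistent | $n^{-1/15}$ |
| $n^{-9/20}$ | inconsistent | inconsistent | $n^{-1/30}$ |

For general $s$ and $d$, with $\delta=o(h_0)$, the ratio of $r_n$ to the local polynomial bound is of order

$$(\delta/h_0)^{d/(2s+d-2)}+n^{-s/d+s/(2s+d)},$$

which tends to zero.

## 5. FINAL REMARKS

Nonparametric estimation does not remove the cost of multicollinearity. Under A1–A3 that cost is given by (1.3), and the usual smoothers can pay considerably more. Fitting the controls on a finer scale than the regressor of interest attains the optimal rate. After undersmoothing, it also gives a normal t ratio throughout the range in which estimation is possible.

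We have taken the smoothness and the division of the regressors as known, and have used a single $\delta$ for all the near dependencies. Our lower bound for the last term of (1.3) uses separated controls. For i.i.d. controls with $s<d/2$, outside the setting of Theorem 4, we have not determined the optimal rate where that term dominates. Work on related problems with rough random designs (Aronow and Lopatto, 2026; Hou and Li, 2026) suggests that unusually close observations could improve it.

## REFERENCES

Armstrong, T.B. and M. Kolesár, 2018, Optimal inference in a class of regression models, Econometrica, 86, 655–683.

Armstrong, T.B. and M. Kolesár, 2020, Simple and honest confidence intervals in nonparametric regression, Quantitative Economics, 11, 1–39.

Aronow, P.M. and P. Lopatto, 2026, Nearly-minimax variance estimation under rough random design, arXiv:2607.13170.

Aswani, A., P. Bickel and C. Tomlin, 2011, Regression on manifolds: Estimation of the exterior derivative, Annals of Statistics, 39, 48–81.

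Calonico, S., M.D. Cattaneo and M.H. Farrell, 2018, On the effect of bias estimation on coverage accuracy in nonparametric inference, Journal of the American Statistical Association, 113, 767–779.

Cattaneo, M.D., M. Jansson and W.K. Newey, 2018, Alternative asymptotics and the partially linear model with many regressors, Econometric Theory, 34, 277–301.

Cheng, M.-Y. and H.-T. Wu, 2013, Local linear regression on manifolds and its geometric interpretation, Journal of the American Statistical Association, 108, 1421–1434.

Donald, S.G. and W.K. Newey, 1994, Series estimation of semilinear models, Journal of Multivariate Analysis, 50, 30–40.

Donoho, D.L., 1994, Statistical estimation and optimal recovery, Annals of Statistics, 22, 238–270.

Gaïffas, S., 2005, Convergence rates for pointwise curve estimation with a degenerate design, Mathematical Methods of Statistics, 14, 1–27.

Gao, Z. and Y. Han, 2020, Minimax optimal nonparametric estimation of heterogeneous treatment effects, Advances in Neural Information Processing Systems, 33.

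Hou, Y. and Z. Li, 2026, Minimax rates for pointwise CATE estimation: the role of design smoothness, arXiv:2610.18623.

Kennedy, E.H., S. Balakrishnan, J.M. Robins and L. Wasserman, 2024, Minimax rates for heterogeneous causal effect estimation, Annals of Statistics, 52, 793–816.

Kim, S.-J., 2026, Structure-adaptive estimation of heterogeneous treatment effects with kernel methods, arXiv:2602.18958.

Masry, E., 1996, Multivariate regression estimation: Local polynomial fitting for time series, Stochastic Processes and their Applications, 65, 81–101.

Pagan, A. and A. Ullah, 1999, Nonparametric econometrics, Cambridge: Cambridge University Press.

Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart, 2009, Semiparametric minimax rates, Electronic Journal of Statistics, 3, 1305–1321.

Robinson, P.M., 1988, Root-N-consistent semiparametric regression, Econometrica, 56, 931–954.

Schafgans, M. and V. Zinde-Walsh, 2026, Multivariate kernel regression in vector and product metric spaces, arXiv:2601.03750.

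Seifert, B. and T. Gasser, 1996, Finite-sample variance of local polynomials: Analysis and solutions, Journal of the American Statistical Association, 91, 267–275.

Stone, C.J., 1980, Optimal rates of convergence for nonparametric estimators, Annals of Statistics, 8, 1348–1360.

Vinod, H.D. and A. Ullah, 1987, Flexible production function estimation by nonparametric kernel estimators, Technical Report No. 18, Centre for Decision Sciences and Econometrics, University of Western Ontario.

Wang, L., L.D. Brown, T.T. Cai and M. Levine, 2008, Effect of mean on variance function estimation in nonparametric regression, Annals of Statistics, 36, 646–664.
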